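\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\case}[1]{\medskip\noindent\underline{\it #1}:}

\begin{document}

\title{\bf On the directed graphs that exclude chaos in networks of heterogeneous scalar semi-passive systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Scalar semi-passive systems, diffusively coupled with non-negative weights over a directed graph with a spanning tree, are known to have bounded solutions. This note determines, for every weighted directed graph, whether bounded motion can be chaotic. The coupling is linear, its weights are fixed and may have either sign, and only the scalar dynamics of the nodes are free. We prove that the topological entropy vanishes for all choices of the nodes if and only if two conditions hold. First, every strongly connected component is reversible, has two nodes, or is a ring in which opposite links never have opposite signs. Second, every component downstream of a non-reversible one is a reversible path. On such graphs, every compactly supported ergodic measure is isomorphic to a linear flow on a torus. On every other graph, suitable smooth semi-passive nodes generate a horseshoe, not attracting in general, on which at most two nodes are nonlinear.
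\end{abstract}

\begin{definition}\label{def}
The networks studied here have the form
\begin{equation}\label{net}
\dot x_i=f_i(x_i)+u_i,\qquad u_i=-\sum_{j\ne i}a_{ij}(x_i-x_j),\qquad x_i\in\R,\quad i\le N,
\end{equation}
where $f_i\in C^1$, $a_{ij}\in\R$ and $a_{ii}=0$. A node is \emph{semi-passive}\footnote{This is strict semi-passivity \cite{Pog} of the map $u_i\mapsto x_i$, with storage function $x_i^2/2$.} if $x_if_i(x_i)<0$ for all large $|x_i|$. The graph $G$ has a link $j\to i$ when $a_{ij}\neq0$. A \emph{component} is a maximal strongly connected set of nodes. It is \emph{downstream} of another component if it can be reached from it. A set $S$ of $m$ nodes that induces a strongly connected sub-graph is
\begin{itemize}
\item \emph{reversible} if there are $\mu_i>0$ such that $\mu_ia_{ij}=\mu_ja_{ji}$ for all $i,j\in S$;
\item a \emph{chain} if its nodes can be numbered $1,\dots,m$ so that only consecutive nodes are linked and $a_{i+1,i}\,a_{i,i+1}>0$ for $i<m$ (a single node is a chain);
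\item a \emph{ring} if $m\ge3$ and its nodes can be numbered modulo $m$ so that only consecutive nodes are linked, $a_{i+1,i}\ne0$, and $a_{i+1,i}\,a_{i,i+1}\ge0$ for all $i$;
\item an \emph{oscillator} if it is a non-reversible ring, or a pair $\{i,j\}$ with $a_{ij}a_{ji}<0$.
\end{itemize}
The weighted graph $G$ is \emph{tame} if every non-reversible component is an oscillator and every component downstream of a non-reversible component is a chain.
\end{definition}

\begin{theorem}\label{main}
Fix the weights $a_{ij}\in\R$, and let $r$ be the number of non-reversible components of $G$.
\begin{itemize}
\item[(a)] Let $G$ be tame. Then, for all $f_i\in C^1$, the flow of \eqref{net}, equipped with any compactly supported ergodic invariant probability measure, is measurably isomorphic to a linear flow on a torus of dimension at most $r$. In particular, every compact invariant set has zero topological entropy. The dimension $r$ is attained for some smooth semi-passive nodes.
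\item[(b)] Let $G$ be not tame. Then there are smooth semi-passive nodes for which all solutions of \eqref{net} are bounded in forward time and \eqref{net} has a compact invariant set of positive topological entropy. On this set, all the $f_i$ but at most two are linear. If $G$ is strongly connected, all but one are linear.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
Let $G$ be strongly connected, with $a_{ij}\ge0$. If $G$ is reversible, every compactly supported ergodic measure of \eqref{net} is carried by an equilibrium. If $G$ is a non-reversible ring, every such measure is carried by an equilibrium or a periodic orbit, and periodic orbits occur for some nodes. In all other cases, some semi-passive nodes give positive entropy.
\end{corollary}

For example, take a connected undirected graph with positive weights that is neither a tree nor a cycle, and increase the weight of one directed link that lies on a cycle. However small the change, the graph passes from the first class of Corollary~\ref{cor} to the third.

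\begin{remark}
Lazri, Panteley and Lor\'ia \cite{LPL} show that the solutions of \eqref{net} are bounded when the nodes are semi-passive, $a_{ij}\ge0$, and $G$ has a spanning tree. Uniform ultimate boundedness is proved in \cite{LMPL}, and the behavior under strong coupling is studied in \cite{PL}. We use the cascade of strongly connected components from \cite{LPL} to describe the bounded motion at any coupling strength. Boundedness does not distinguish directed from undirected graphs: if $L$ is the Laplacian of a component and $\mu$ its positive left null vector, it suffices that the symmetric part of $\diag(\mu)L$ be positive semi-definite. Reversibility requires that $\diag(\mu)L$ be symmetric.

Three structures have long been known to force simple dynamics. They are gradient structure \cite{CG}, tridiagonal structure \cite{Smillie,Smith,Wang}, and the Poincar\'e--Bendixson property of planar and monotone cyclic systems \cite{MPS,Elk}. Part (a) combines the methods of these works along the cascade. The main contribution is the converse, part (b): \emph{no other linear interconnection of scalar nodes excludes chaos.} The constructions of chaotic networks known to us design the interactions. Smale \cite{Smale} uses general nonlinear ones, Vakulenko and Radulescu \cite{VR} choose the size and the weights of the network, and Nijholt \emph{et al.} \cite{NPQT} choose the matrix that couples multi-dimensional nodes. In Theorem~\ref{main} the whole interconnection is prescribed. The proof borrows three known ideas: chaos from relaxation jumps and hysteresis \cite{Lev,Saito}, the strong local effect of grazing \cite{Nord}, and covering relations \cite{ZG}.
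\end{remark}

\begin{remark}
The nodes in part (b) depend on the weights, and the chaotic set is not claimed to be attracting. The latter restriction cannot be removed. If $G$ is strongly connected and $a_{ij}\geq 0$, almost every bounded solution approaches the set of equilibria \cite{Hirsch}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{main} and Corollary \ref{cor}]
Let $A:=[a_{ij}]$ and $g_i(x_i):=f_i(x_i)-x_i\sum_ja_{ij}$, so that \eqref{net} reads
\begin{equation}\label{Ag}
\dot x=Ax+g(x),\qquad g(x):=[g_1(x_1)\ \cdots\ g_N(x_N)]^\top .
\end{equation}
We write $x_S$ and $A_S$ for the restrictions to a set of nodes $S$. The form \eqref{Ag} is preserved by diagonal changes of variables. Time reversal replaces $A$ by $-A$, and affects neither the entropy nor the properties of $G$ in Definition~\ref{def}. Also, once a compact invariant set has been constructed, each $f_i$ may be modified away from it so as to equal $-x_i^3$ for large $|x_i|$. This makes the nodes semi-passive and all solutions bounded. Hence, in the constructions, the $g_i$ may be arbitrary smooth functions. The lemmas stated along the way are proved afterwards.

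We begin with the description of the ergodic measures.

\begin{lemma}\label{lem:erg}
Let $\mathbb P$ be a compactly supported ergodic invariant probability measure of \eqref{Ag}, and let $S$ be a component.
\begin{itemize}
\item[(i)] If $S$ is reversible and all nodes upstream of $S$ are $\mathbb P$-almost surely constant, then so is $x_S$.
\item[(ii)] If $S$ is an oscillator and all nodes upstream of $S$ are $\mathbb P$-almost surely constant, then the law of $x_S$ is carried by an equilibrium or a periodic orbit of the equation for $x_S$.
\item[(iii)] Let $S$ be a chain. Let $U$ be a set of nodes disjoint from $S$ such that neither $U$ nor $U\cup S$ receives a link from its complement. Then $x_S$ is $\mathbb P$-almost surely a measurable function of $x_U$.
\end{itemize}
\end{lemma}

Let $G$ be tame, and order its components so that $A$ is lower block-triangular. Let $U$ be the union of the components that are not downstream of a non-reversible one. Chains are reversible, so $U$ contains all $r$ non-reversible components. By item (i) and induction, the reversible components in $U$ are almost surely constant. By item (ii), the law of $x_U$ is then carried by a product of points and at most $r$ periodic orbits. The flow on this product is linear, so the ergodic law of $x_U$ is the Haar measure of a translate of a subtorus. The remaining components are chains. Adding them in order and using item (iii), we find that $x\mapsto x_U$ is a measurable isomorphism. The statement on topological entropy follows from the variational principle.

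The constructions rest on small sub-graphs that admit a double eigenvalue. A \emph{claw} is a reversible set that consists of a center and three leaves, each leaf being linked to the center and to no other leaf.

\begin{lemma}\label{lem:sub}
Every non-reversible component contains an oscillator. Every reversible component that is not a chain contains a reversible ring or a claw.
\end{lemma}

\begin{lemma}\label{lem:osc}
Let $C$ be an oscillator and let $b,c\in\R^C$ be non-zero. There is a diagonal matrix $D$ such that $M:=A_C+D$ has the following properties.
\begin{itemize}
\item[(i)] Zero is an eigenvalue of algebraic multiplicity two, and no other eigenvalue lies on the imaginary axis.
\item[(ii)] For some $j\in C$, the function $[(sI-M)^{-1}]_{jj}$ has a double pole at $s=0$.
\item[(iii)] For all small $\omega>0$ there are diagonal matrices $D_\omega$, with $D_\omega\to D$ as $\omega\to0$, such that $M_\omega:=A_C+D_\omega$ has the eigenvalues $\pm\ii\omega$, and the residue of $c^\top(sI-M_\omega)^{-1}b$ at $\ii\omega$ is bounded away from zero.
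\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:rev}
Let $T$ be a reversible ring or a claw, with the variables scaled so that $A_T$ is symmetric. There is a diagonal matrix $D$ such that $M:=A_T+D$ has a two-dimensional kernel, and the orthogonal projections of two of the coordinate vectors onto this kernel are neither parallel nor orthogonal.
\end{lemma}

Let $G$ be tame. Make its $r$ non-reversible components linear as in Lemma~\ref{lem:osc}(iii), with rationally independent frequencies $\omega_k$, and set $g_i(x_i)=-Kx_i$ elsewhere, with $K$ large. The resulting linear network has the simple eigenvalues $\pm\ii\omega_k$, hence a minimal invariant $r$-torus. This completes part (a).

For part (b), we use the double eigenvalues to make the linear nodes act as a planar system. If $H$ has no eigenvalue on the imaginary axis, the only bounded solution of $\dot w=Hw+Pv$, for a bounded input $v$ on $\R$, is a convolution $\Gamma_H*Pv$. We call $\int_\R\|Q\Gamma_H(t)P\|\,dt$ the \emph{gain} of $(H,P,Q)$. It is not affected by a change of time scale. A linear system with input $v$ is \emph{$\eta$-close} to a planar system $(B_0,P_0,Q_0)$ if, in suitable state coordinates, it reads
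\begin{equation}\label{split}
\dot y=By+P_1v,\qquad \dot w=Hw+P_2v,\qquad \text{output }\ Q_1y+Q_2w,\qquad y\in\R^2,
\end{equation}
where $\|(B,P_1,Q_1)-(B_0,P_0,Q_0)\|<\eta$, the spectrum of $H$ meets neither the imaginary axis nor the spectrum of $B$, and the gain of $(H,P_2,Q_2)$ is less than $\eta$.

\begin{fact}\label{fact:close}
A system remains $\eta$-close to $(B_0,P_0,Q_0)$ under sufficiently small perturbations of its matrices. It also remains so when new states $\xi'$ are linked linearly to its states, input and output, provided that their equation contains a term $-K\xi'$ with $K$ sufficiently large.
\end{fact}

The first assertion follows from the continuity of the spectral projectors and of the gain. For the second, the new state matrix divided by $K$ equals $\diag(0,-I)+O(1/K)$. Hence a change of coordinates $I+O(1/K)$ makes the state matrix block-diagonal. One block is the old matrix up to $O(1/K)$. The other is $-KI+O(1)$, and contributes a gain $O(1/K)$.

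Next, we need a criterion for chaos that tolerates the states $w$, some of which may be unstable. Let $\dot\zeta=F(\zeta,e)$ be a locally Lipschitz three-dimensional system with input $e$. We say that it has a \emph{horseshoe of tolerance $\eta$} if there are a surface $\Sigma$ with coordinates $(p,q)$, a compact set $\mathcal K$, compact intervals $I_0,I_1,J$ with $I_0\cap I_1=\emptyset$, and signs $s_0,s_1$, such that the following holds for every continuous input with $|e|\le\eta$.
\begin{itemize}
\item[(H1)] Every solution that starts at $(p,q)\in(I_0\cup I_1)\times J$ stays in $\mathcal K$ until its first return to $\Sigma$. The return is transversal and occurs after a time in $[\pi,3\pi]$, at a point $(p',q')$ with $q'\in J$.
\item[(H2)] If $k,l\in\{0,1\}$, $(k,l)\ne(1,1)$ and $\bar p\in I_l$, then $s_k(p'-\bar p)$ is negative when $p=\min I_k$ and positive when $p=\max I_k$.
\end{itemize}

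\begin{lemma}\label{lem:horse}
Let $\dot\zeta=F(\zeta,e)$ have a horseshoe of tolerance $\eta$. Let $E(\zeta,d)$ and $v(\zeta,d)$ be locally Lipschitz, with $|E|\le\eta$ and $|v|\le V$ for all $\zeta\in\mathcal K$ and $|d|\le\eta'$. If the gain of $(H,P,Q)$ is at most $\eta'/V$, then
\begin{equation}\label{ext}
\dot\zeta=F\big(\zeta,E(\zeta,Qw)\big),\qquad \dot w=Hw+Pv(\zeta,Qw)
\end{equation}
has a compact invariant set of positive topological entropy.
\end{lemma}

Now let $G$ be not tame. At least one of two cases occurs.

\case{Case 1} Some non-reversible component is not an oscillator. This is always the case when $G$ is strongly connected. We use the following model.

\begin{lemma}\label{lem:hyst}
Let $\kappa\in\mathbb C$, $|\kappa|=1$, $\kappa\ne\ii$. There are $\epsilon,\eta>0$, $\sigma\in\R$ and a smooth function $h$ such that, for all sufficiently small $\delta>0$, the system
\begin{equation}\label{modelA}
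\dot z=(\sigma+\ii)z+\epsilon\kappa X+e_1,\qquad \delta\dot X=\re z-h(X)+e_2,\qquad z\in\mathbb C,\quad X\in\R,
\end{equation}
has a horseshoe of tolerance $\eta$, with $\mathcal K=\{|z|\le2,\ |X|\le2\}$.
\end{lemma}

By Lemma~\ref{lem:sub}, the component properly contains an oscillator $C$. Take a shortest directed path $\nu_1\to\dots\to\nu_l$, with $l\ge1$, that avoids $C$ and is such that $\nu_1$ receives a link from $C$ and $\nu_l$ sends a link to $C$. By minimality, $\nu_1$ is the only node of the path that receives a link from $C$, $\nu_l$ is the only one that sends a link to $C$, and there is no link $\nu_k\to\nu_{k'}$ with $k'>k+1$. For the moment we disregard all nodes outside $C$ and the path.

Apply Lemma~\ref{lem:osc} with $b:=[a_{i\nu_l}]_{i\in C}$ and $c:=[a_{\nu_1i}]_{i\in C}$. Make the nodes of $C$ linear with matrix $M_\omega$, and make $\nu_2,\dots,\nu_l$ linear with a fixed Hurwitz matrix $M'$. These nodes form a linear system with input $x_{\nu_1}$ and output $\sum_ja_{\nu_1j}x_j$. Its state matrix is block-triangular, with diagonal blocks $M'$ and $M_\omega$. Its transfer function is
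\[
\mathcal G_\omega(s)=\frac{\prod_{k<l}a_{\nu_{k+1}\nu_k}}{\det(sI-M')}\;c^\top(sI-M_\omega)^{-1}b+\mathcal G'(s),
\]
where the poles of $\mathcal G'$ are eigenvalues of $M'$. For $l=1$ the fraction is $1$ and $\mathcal G'=0$. Thus the residue $\gamma_\omega$ of $\mathcal G_\omega$ at $\ii\omega$ is bounded away from zero. Choose a sequence $\omega\to0$ along which $\gamma_\omega/|\gamma_\omega|\to\kappa$.

Time reversal replaces $\mathcal G_\omega(s)$ by $-\mathcal G_\omega(-s)$, hence $\kappa$ by $\bar\kappa$. It also changes the sign of $M'$, but from now on we only use that $M'$ has no eigenvalue on the imaginary axis. We may therefore assume that $\kappa\ne\ii$.

Let $\epsilon,\eta,\sigma,h$ be as in Lemma~\ref{lem:hyst}. Add $\omega\sigma$ to the diagonal entries of the linear nodes, take $\omega t$ as the new time, and set
\[
\alpha:=\frac{\epsilon\omega}{2|\gamma_\omega|},\qquad x_{\nu_1}=\alpha X,\qquad g_{\nu_1}(x):=-h(x/\alpha),\qquad \delta:=\alpha\omega .
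\]
Then $\delta\dot X$ equals the output of the linear system minus $h(X)$. The two eigenvalues $\omega(\sigma\pm\ii)$ give the planar part
\[
\dot z=(\sigma+\ii)z+\epsilon\frac{\gamma_\omega}{|\gamma_\omega|}X,\qquad\text{with output }\re z .
\]
In the original time, the complementary spectral block converges to a limit with no eigenvalue on the imaginary axis. Its gain from the input $X$ is therefore $O(\alpha)$. Hence, as $\omega\to0$, we have $\delta\to0$ and the linear system becomes arbitrarily close to the planar part of \eqref{modelA}.

Fix such a small $\omega$. Restore the disregarded nodes, with $g_i(x_i)=-Kx_i$ and $K$ large. By Fact~\ref{fact:close}, closeness is preserved. In the coordinates \eqref{split}, the network has the form \eqref{ext}, with $F$ given by \eqref{modelA}, $v=X$, $Q=Q_2$, and
\[
E=\big((B-B_0)y+(P_1-P_0)X,\ (Q_1-Q_0)y+d\big).
\]
Lemma~\ref{lem:horse} applies with $\eta'=\eta/2$ and $V=2$. Only the node $\nu_1$ is nonlinear.

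\case{Case 2} Some component $C$ is an oscillator, and a component downstream of $C$ is not a chain. Here the model is periodically forced. Its state is $(y,\ t\bmod 2\pi)$, with $y\in\R^2$.

\begin{lemma}\label{lem:kick}
Assume one of the following.
\begin{itemize}
\item[(i)] $B_0=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$, and there is one channel, with $b_1=[0\ 1]^\top$ and $c_1=[1\ 0]^\top$.
\item[(ii)] $B_0=0$, and there are two channels, with $b_k=c_k=n_k$, where the unit vectors $n_1,n_2$ are neither parallel nor orthogonal.
\end{itemize}
Let the numbers $Z_k\in\mathbb C$, one for each channel, be not all zero. Then there are $R,\eta>0$ and smooth functions $\varphi_k$ such that
\begin{equation}\label{modelB}
\dot y=B_0y+\sum_kb_k\,\varphi_k\big(c_k^\top y+R\re(Z_ke^{\ii t})\big)+e
\end{equation}
has a horseshoe of tolerance $\eta$.
\end{lemma}

Let $W$ be the set of nodes outside $C$ that can be reached from $C$. No link goes from $W$ to $C$, or from $C\cup W$ to its complement. We set $g_i=0$ and $x_i\equiv0$ on that complement. By Lemma~\ref{lem:sub}, $W$ contains a set $T$ that is an oscillator, a reversible ring or a claw. We give $T$ the linear part $M$ of Lemma~\ref{lem:osc} or Lemma~\ref{lem:rev}, and take $\omega t$ as the new time.

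Suppose that $T$ is an oscillator. The \emph{channel node} is the node $j$ of Lemma~\ref{lem:osc}(ii). Let $k_2s^{-2}+k_1s^{-1}$, with $k_2\ne0$, be the principal part of $[(sI-M)^{-1}]_{jj}$. Add the term $\omega^2v/k_2$ to the original equation of node $j$, and take $x_j$ as the output. The planar part is then $\dot y_1=y_2$, $\dot y_2=v$, with output $y_1+(\omega k_1/k_2)y_2$. The remaining gain is $O(\omega^2)$.

Suppose that $T$ is reversible. The channel nodes are the two nodes of Lemma~\ref{lem:rev}. Let $\ell_kn_k$, with $\ell_k>0$ and $|n_k|=1$, be the projections of their coordinate vectors onto $\ker M$. Add $\omega v_k/\ell_k$ to their original equations, and take their states divided by $\ell_k$ as the outputs. The planar part is then $\dot y=\sum_kn_kv_k$, with outputs $n_k^\top y$. The remaining gain is $O(\omega)$.

On $W\setminus T$ we set $g_i(x_i)=-Kx_i$, with $K$ large depending on $\omega$. Let $M_W$ be the resulting linear part on $W$. By Fact~\ref{fact:close}, as $\omega\to0$, this linear system becomes arbitrarily close to the planar system of Lemma~\ref{lem:kick}(i) or (ii).

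We now produce the forcing. Fix a channel node $j$ and a shortest directed path $\nu_1\to\dots\to\nu_l=j$ in $W$ such that $\nu_1$ receives a link from $C$. Apply Lemma~\ref{lem:osc} to $C$, with $c:=[a_{\nu_1i}]_{i\in C}$ and any $b\ne0$, and make $C$ linear with matrix $M_\omega$. In the new time, $C$ has the solution $\re(ue^{\ii t})$, where $u$ is an eigenvector. Since the residue is non-zero, $c^\top u\ne0$. For $v=0$, the periodic response of $W$ is $\re(Ye^{\ii t})$, where
\[
Y:=(\ii\omega I-M_W)^{-1}[a_{ik}]_{i\in W,\,k\in C}\;u .
\]
The entry $Y_j$ is a rational function of the diagonal of $M_W$. When the diagonal entries off the path tend to infinity, it tends to $c^\top u\prod_{k<l}a_{\nu_{k+1}\nu_k}$ divided by the determinant of the path block of $\ii\omega I-M_W$. So it is not identically zero. After an arbitrarily small change of that diagonal, which Fact~\ref{fact:close} allows, we have $Y_j\neq0$.

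Normalize $u$ so that the vector $Z^\omega$ of complex amplitudes of the outputs has unit length. Choose a sequence $\omega\to0$ along which $Z^\omega\to Z$, and let Lemma~\ref{lem:kick} provide $R$, $\eta$ and $\varphi_k$ for this $Z$. Let $v_k$ be $\varphi_k$ evaluated at the $k$th output. This amounts to adding a function of its own state to the $g_i$ of each channel node.

Restrict the network to the invariant manifold on which $x_C=R\re(ue^{\ii t})$, and write $x_W-R\re(Ye^{\ii t})$ in the coordinates \eqref{split}. We obtain \eqref{split} with
\[
v_k=\varphi_k\big([Q_1y+Q_2w]_k+R\re(Z_k^\omega e^{\ii t})\big).
\]
This has the form \eqref{ext}, with $F$ given by \eqref{modelB}. If $\eta'$ is small and then $\omega$ is small, the error $E$ is at most $\eta$ on $\mathcal K$. Moreover, $v$ is bounded there uniformly in $\omega$, and the gain tends to zero. Lemma~\ref{lem:horse} applies, and only the channel nodes are nonlinear.

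This proves part (b). Corollary~\ref{cor} follows from the theorem and from items (i) and (ii) of Lemma~\ref{lem:erg}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:erg}]
In items (i) and (ii), the equation for $x_S$ is autonomous on the support of $\mathbb P$. We absorb the constant inputs into the $g_i$.

For item (i), the function $\sum_{i\in S}\mu_i\int_0^{x_i}g_i+\frac12\sum_{i,j\in S}\mu_ia_{ij}x_ix_j$ has derivative $\sum_{i\in S}\mu_i\dot x_i^2$. By invariance, this derivative has zero mean. Hence $\dot x_S=0$ almost surely, and ergodicity gives the claim.

For the other items we count sign changes. Let $\xi\ne0$ be a vector indexed by a chain or a ring. Let $s^-(\xi)$ and $s^+(\xi)$ be the least and the greatest number of sign changes between consecutive nodes that can be obtained by assigning signs to the zero entries. The first function is lower semi-continuous and the second is upper semi-continuous. The following is proved in \cite{Schwarz} for chains and in \cite{BSZM} for rings.

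\begin{fact}\label{fact:sign}
Let $S$ be a chain or a ring with non-negative weights, and let $D(t)$ be continuous and diagonal. Every non-zero solution of $\dot\xi=(A_S+D(t))\xi$ satisfies $s^+(\xi(t))\le s^-(\xi(t_0))$ for all $t>t_0$.
\end{fact}

The difference $\xi$ of two solutions for $x_S$ with the same input satisfies such a linear equation. By changing the signs of variables we can make all the weights non-negative, except possibly those between the nodes $m$ and $1$ of a ring. In that case $(\xi,-\xi)$ solves an equation of the same type on a ring of $2m$ nodes with non-negative weights, and we count the sign changes of $(\xi,-\xi)$.

Let $\mathbb Q$ be a compactly supported invariant probability measure on pairs of solutions with the same input. We claim that
\begin{equation}\label{nodrop}
\xi=0\quad\text{or}\quad s^-(\xi)=s^+(\xi)\qquad\text{at every point of the support of }\mathbb Q.
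\end{equation}
Indeed, on the invariant set $\{\xi\neq0\}$ we have $s^-(\xi(1))\le s^+(\xi(1))\le s^-(\xi(-1))$, and the two extreme terms have the same integral. Hence the set where $\xi\ne0$ and $s^+(\xi(1))<s^-(\xi(-1))$ is $\mathbb Q$-null. This set is relatively open in the support, so it is empty. By Fact~\ref{fact:sign}, it contains every point of the support with $s^-(\xi)<s^+(\xi)$. This proves \eqref{nodrop}.

For item (ii), let $\mathbb P_S$ be the law of $x_S$. The map $x_S\mapsto(x_1,x_2)$ is injective on the support of $\mathbb P_S$. This is trivial for a pair. For a ring it follows from \eqref{nodrop} with $\mathbb Q=\mathbb P_S\otimes\mathbb P_S$, since two consecutive zero entries imply $s^-<s^+$. Thus the support is homeomorphic to a compact planar set, on which the projected velocity is a continuous function of the position.

Take a recurrent point of the support that is not an equilibrium. Moving along its orbit, we may assume that its projected velocity is non-zero. The projected orbit crosses a short transversal segment through this point in one direction only, and does so arbitrarily near the point at arbitrarily large times. If the orbit were not periodic, its projection would be a simple curve. By the Jordan curve theorem, its successive crossings would then move monotonically away from the point, a contradiction. Almost every point is recurrent, so item (ii) follows from ergodicity.

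For item (iii), let $\mathbb P_y$ be the conditional law of $x_S$ given $x_U=y$. Let $\mathbb Q$ be the law of $(y,x,x')$, where $x$ and $x'$ are conditionally independent with law $\mathbb P_y$. The flow is invertible on the support, so it carries conditional laws to conditional laws, and $\mathbb Q$ is invariant. Number the chain from one end, and let $\xi=x-x'$. If $\xi\ne0$ and $\xi_1=0$, then $s^-(\xi)<s^+(\xi)$. So, by \eqref{nodrop}, $\xi_1=0$ implies $\xi=0$ on the support of $\mathbb Q$, and $\sign\xi_1$ is constant in time there. Therefore
\[
\Theta(y,x):=\int\sign(x_1-x_1')\,d\mathbb P_y(x')
\]
is invariant, hence almost surely constant. By antisymmetry its mean is zero. It follows that $\int|\xi_1|\,d\mathbb Q=2\int x_1\Theta\,d\mathbb P=0$. Thus $\xi=0$ almost surely, and almost every $\mathbb P_y$ is a point mass.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sub}]
Take a non-reversible component. If it contains a pair with $a_{ij}a_{ji}<0$, we are done, so assume that it does not. Call a directed cycle \emph{even-weighted} if the product of its weights equals the product of the weights in the opposite direction. Suppose that all cycles have this property. Then every link has an opposite link of the same sign, and the ratios $a_{ij}/a_{ji}$ have product one around every cycle. They are thus of the form $\mu_j/\mu_i$, and the component is reversible (Kolmogorov's criterion).

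Hence there is a shortest directed cycle that is not even-weighted. It has at least three nodes. Suppose that it has a chord $i\to j$ between non-consecutive nodes. The chord and the arc from $j$ to $i$ form a shorter cycle, which is even-weighted; in particular $j\to i$ is a link. This link and the arc from $i$ to $j$ form another shorter, even-weighted cycle. Multiplying the two identities and dividing by $a_{ij}a_{ji}$, we find that the original cycle is even-weighted, a contradiction. So the cycle has no chord, and it is a non-reversible ring.

In a reversible component, all links are bidirectional. If the underlying undirected graph has a cycle, a shortest one is a reversible ring. Otherwise the graph is a tree, and a tree that is not a path contains a claw.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:osc}]
We first find $D$ such that items (i) and (ii) hold and
\begin{equation}\label{pole}
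c^\top(sI-M)^{-1}b\quad\text{has a pole at }s=0.
\end{equation}

\case{Case 1} $C$ is a pair. The matrices $M^\pm:=A_C\pm\sqrt{-a_{12}a_{21}}\,\diag(1,-1)$ are nilpotent, so $(sI-M^\pm)^{-1}=s^{-1}I+s^{-2}M^\pm$. Both satisfy (i) and (ii). If \eqref{pole} fails for $M^\pm$, then $c^\top b=c^\top M^\pm b=0$. Thus $M^\pm b$ is parallel to $b$, and is therefore zero. This cannot happen for both signs, because $M^+-M^-$ is invertible.

\case{Case 2} $C$ is a ring. Put
\[
\lambda_+:=a_{32}a_{43}\cdots a_{1m},\quad \lambda_-:=a_{23}a_{34}\cdots a_{m1},\quad \Lambda_+:=a_{21}\lambda_+,\quad \Lambda_-:=a_{12}\lambda_- .
\]
Then $\Lambda_+\ne0$ and $\Lambda_+\Lambda_-\ge0$. Since $C$ is not reversible, $\Lambda_+\ne\Lambda_-$.

Write $D=-\diag(z)$ and $z':=(z_3,\dots,z_m)$, and let $\partial:=\sum_i\partial/\partial z_i$. Let $\Delta(z')$ be the determinant of the tridiagonal block of $\diag(z)-A_C$ on the nodes $3,\dots,m$. The Schur complement of this block is
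\[
\begin{bmatrix}y_1&-\beta\\-\alpha&y_2\end{bmatrix},\qquad \alpha=a_{21}+\frac{\lambda_-}{\Delta},\qquad \beta=a_{12}+\frac{\lambda_+}{\Delta}.
\]
Here $z_1-y_1$ equals $a_{1m}a_{m1}$ times a diagonal entry of the inverse of the block, and $z_2-y_2$ equals $a_{23}a_{32}$ times such an entry. These entries depend on the weights only through the products $a_{i,i+1}a_{i+1,i}\ge0$. They therefore equal diagonal entries of the inverse of a symmetric matrix with diagonal $z'$, and their $\partial$-derivatives are non-positive. Hence $m_k:=\partial y_k$ is a rational function of $z'$, and $m_k\ge1$.

Let $\varpi:=\alpha\beta$. We have $\det(\diag(z)-A_C)=\Delta\,(y_1y_2-\varpi)$. So, where $\Delta\ne0$ and $\varpi\neq0$, zero is a multiple eigenvalue of $M$ if and only if
\begin{equation}\label{quad}
y_1y_2=\varpi,\qquad m_2y_1^2-(\partial\varpi)\,y_1+m_1\varpi=0 .
\end{equation}
As affine functions of $1/\Delta$, the factors $\alpha$ and $\beta$ are linearly independent, because $\Lambda_+\ne\Lambda_-$, and $\beta$ is not constant. Since $\Delta$ takes all real values, the open set $\Omega:=\{z':\Delta\ne0,\ \varpi<0\}$ is not empty. On $\Omega$, the quadratic equation in \eqref{quad} has a unique positive root $y_1(z')$, which is continuous. This root determines $y_2$, $z_1$ and $z_2$, and thus $D$.

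For every $z'\in\Omega$, items (i) and (ii) hold. To see this, let $\chi_0$ be the characteristic polynomial of the symmetric matrix with diagonal $D$ and off-diagonal entries $\sign(a_{i+1,i})\sqrt{a_{i+1,i}a_{i,i+1}}$. Expanding the determinants gives
\[
\det(sI-M)=\chi_0(s)-k_0,\qquad |k_0|=\big(\sqrt{|\Lambda_+|}-\sqrt{|\Lambda_-|}\big)^2\neq0 .
\]
Thus $\chi_0(0)=k_0\neq0$ and $\chi_0'(0)=0$. All roots of $\chi_0$ are real. Hence $(\chi_0'/\chi_0)'(0)<0$, so that $\chi_0''(0)\ne0$, and $|\chi_0(\ii\nu)|>|k_0|$ for real $\nu\ne0$. This is item (i). The cofactor of the $(2,2)$ entry of $-M$ is $\Delta y_1\neq0$, which gives item (ii).

In particular, the adjugate of $M$ is a non-zero multiple of $v\ell^\top$, where $v$ and $\ell$ span the right and left kernels. So \eqref{pole} holds if $c^\top v\ne0$ and $\ell^\top b\ne0$. We may take $v=V(z')[\beta\ \,y_1]^\top$, where the rational $m\times2$ matrix $V(z')$ extends the entries at the nodes $1,2$ by solving the rows $3,\dots,m$. Thus
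\[
c^\top v=\hat c_1\beta+\hat c_2y_1,\qquad [\hat c_1\ \hat c_2]:=c^\top V(z').
\]

The rational functions $\hat c_1,\hat c_2$ are not both identically zero. If they were, letting all entries of $z'$ tend to infinity would show that the first two entries of $c$ vanish. Let $k\ge3$ index its first non-zero entry, and let $z_{k+1},\dots,z_m\to\infty$. Then $\hat c_2$ tends to that entry times $a_{32}\cdots a_{k,k-1}$, divided by the determinant of the block on the nodes $3,\dots,k$. This limit is not zero.

Suppose that $c^\top v=0$ on a non-empty open subset of $\Omega$. Since $\beta\ne0$ on $\Omega$, it follows that $\hat c_2\not\equiv0$, and $y_1$ agrees there with the rational function $-\hat c_1\beta/\hat c_2$. Then the discriminant $(\partial\varpi)^2-4m_1m_2\varpi$ is the square of a real rational function, so it is nowhere negative. On the other hand, take $z'=(\pm\tau,\tau,\dots,\tau)$ with $\tau\to\infty$, choosing the sign so that $\Lambda_+\Delta>0$. Then
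\[
\varpi=a_{12}a_{21}+\frac{\Lambda_++\Lambda_-}{\Delta}+\frac{\lambda_+\lambda_-}{\Delta^2}\ge\frac{|\Lambda_+|}{|\Delta|},\qquad \partial\varpi=O\Big(\frac1{|\Delta|}\Big),\qquad |\Delta|\to\infty .
\]
Hence the discriminant is negative for large $\tau$, a contradiction.

So the zeros of $c^\top v$ form a closed, nowhere dense subset of $\Omega$. The same argument applies to $\ell^\top b$. Indeed, the entries of $\ell$ at the nodes $1,2$ are $\alpha,y_1$, and $A_C^\top$ is a ring with the opposite orientation. Therefore \eqref{pole} holds for some $z'\in\Omega$.

\medskip
It remains to prove item (iii), in both cases. Adding $\varepsilon$ to the $j$th diagonal entry of $M$ subtracts from the characteristic polynomial $\varepsilon$ times a cofactor. By item (ii), this cofactor does not vanish at $s=0$. The double root therefore splits into $\pm\sqrt{k'\varepsilon}+O(\varepsilon)$, with $k'$ real and non-zero. For $k'\varepsilon<0$, the imaginary parts take all small values $\pm\omega$. We remove the real part by subtracting a multiple of $I$, and obtain $M_\omega$.

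Let $\gamma$ be the residue in item (iii). By continuity of the spectral projector, the function $\gamma/(s-\ii\omega)+\bar\gamma/(s+\ii\omega)$ converges, for $s\ne0$, to the principal part at zero of the function in \eqref{pole}. That principal part is not zero, so $\gamma$ is bounded away from zero.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rev}]
For a claw, let the leaves be $1,2,3$, and take $D=0$. The kernel consists of the vectors that vanish at the center and satisfy one relation $\theta_1x_1+\theta_2x_2+\theta_3x_3=0$, with all $\theta_i\ne0$.

For a ring, choose the diagonal entries at the nodes $4,\dots,m$, if any, so that the corresponding block is invertible. Its Schur complement is a symmetric $3\times3$ matrix with non-zero off-diagonal entries. We may choose the three remaining diagonal entries so that it equals $\pm\theta\theta^\top$, where the sign is that of the product of the three entries above the diagonal. Again all $\theta_i\ne0$, and $x\mapsto(x_1,x_2,x_3)$ maps the kernel isomorphically onto the plane $\theta^\top x=0$.

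In both cases the functionals $x_1,x_2,x_3$ are pairwise independent on the kernel. So the projections of the first three coordinate vectors are pairwise non-parallel. Since they lie in a plane, two of them are not orthogonal.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:horse}]
In \eqref{ext}, replace $Qw$ by its projection onto the ball of radius $\eta'$, and $E$ by its projection onto the ball of radius $\eta$. By (H1), the modified system has a continuous return map on the set where $(p,q)\in(I_0\cup I_1)\times J$ and $w$ is arbitrary. Its last component is
\[
w'=e^{\tau H}w+\varrho,
\]
where $\tau\in[\pi,3\pi]$ is the return time and $\varrho$ is continuous and bounded.

Split $w=(w^s,w^u)$ along the stable and unstable subspaces of $H$. Use norms in which $e^{\tau H^s}$ and $e^{-\tau H^u}$ are contractions, uniformly in $\tau\ge\pi$. Take closed balls $\mathcal B^s$ and $\mathcal B^u$ so large that they are preserved, respectively, by all the maps
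\[
w^s\mapsto e^{\tau H^s}w^s+\varrho^s,\qquad w^u\mapsto e^{-\tau H^u}(w^u-\varrho^u).
\]

Let $(k_n)$, $n\in\mathbb Z/d\mathbb Z$, be a cyclic word in $\{0,1\}$ with no two consecutive ones. For a point $(p_n,q_n,w_n)_n$ of $\prod_n(I_{k_n}\times J\times\mathcal B^s\times\mathcal B^u)$, let $p_n',q_n',\tau_n,\varrho_n$ be the return data of its $n$th entry. Define a continuous map of this compact convex set into itself by
\begin{align*}
\hat p_n&:=\operatorname{proj}_{I_{k_n}}\big(p_n-s_{k_n}(p_n'-p_{n+1})\big),& \hat q_{n+1}&:=q_n',\\
\hat w^u_n&:=e^{-\tau_nH^u}(w^u_{n+1}-\varrho^u_n),& \hat w^s_{n+1}&:=e^{\tau_nH^s}w_n^s+\varrho_n^s .
\end{align*}
By Brouwer's theorem, it has a fixed point. By (H2), no $p_n$ of a fixed point is an endpoint of its interval, so $p_n'=p_{n+1}$. Hence the fixed point is a periodic orbit of the modified system with itinerary $(k_n)$.

On this orbit, $\zeta\in\mathcal K$ and $w=\Gamma_H*Pv$. Therefore $|Qw|\le\eta'$ and $|E|\le\eta$, and the orbit solves \eqref{ext}. All these orbits lie in one bounded set, so the closure of their union is compact and invariant. Periodic sequences are dense in the subshift with no two consecutive ones, so the return map on this closure factors onto that subshift. The subshift has positive entropy and the return times are bounded. Hence the flow has positive entropy.
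\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hyst}]
Let $k(\theta):=\re(\kappa e^{-\ii\theta})$. Since $\kappa\ne\ii$, there are $0<\theta_1<\theta_2<\pi$ and $\ell>0$ such that $\int_{\theta_1}^{\theta_2}k=-4\ell$. Put $u_1:=\cos\theta_1$, $u_2:=\cos\theta_2$ and $\theta_0:=\theta_1/2$. For small $\epsilon$, set
\[
\eta:=\epsilon^2,\qquad \sigma:=\epsilon\sigma_1,\qquad 2\pi\sigma_1:=\ell+\int_{\theta_1}^{2\pi-\theta_1}k .
\]
Let $h$ be smooth, monotone between consecutive points of the following table, and take the values shown:
\[
\begin{array}{c|cccccc}
X&-1-\epsilon&-1&-2\epsilon&-\epsilon&0&\epsilon\\ \hline
h(X)&-2&u_1&u_1&1&u_2&2
\end{array}
\]

Write $z=\rho e^{\ii\theta}$ and $u:=\re z+e_2$. The surface $\Sigma$ is $\{\theta=-\theta_0\}$, with coordinates given by
\[
\rho=1-\epsilon\sigma_1\theta_0+\epsilon\ell p,\qquad q=X .
\]
We take $J:=[-2\epsilon,-\epsilon]$, $I_0:=[-\frac14,\frac14]$ and $I_1:=[-\frac32,-\frac12]$.

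The interval $[-1-\epsilon,\epsilon]$ is invariant for $X$ while $|u|<2$. Hence, during one turn and uniformly in $\delta$,
\begin{equation}\label{polar}
\dot\theta=1+O(\epsilon),\qquad \rho=1+O(\epsilon),\qquad \frac{d\rho}{d\theta}=\epsilon\big(\sigma_1+k(\theta)X\big)+O(\epsilon^2).
\end{equation}
In particular, the solution stays in $\mathcal K$ and returns transversally after a time $2\pi+O(\epsilon)$.

The following statements are read off the sign of $\delta\dot X=u-h(X)$. The word ``soon'' means within a time that tends to zero with $\delta$, provided that the inequality on $u$ holds with a fixed margin.
\begin{enumerate}
\item While $u>u_1$, soon $X\ge-2\epsilon$, and this inequality persists.
\item While $u<u_2$, soon $X\le-1$.
\item While $u<1$, the inequality $X\le-\epsilon$ persists.
\item While $u<u_1$, if $X\le-\epsilon$ then soon $X\le-1$, and the inequality $X\le -1$ persists.
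\item While $u>1$, soon $X\ge0$. The inequality $X\geq 0$ persists while $u>u_2$.
\end{enumerate}
We take $\epsilon$ small first, and then $\delta$ small. Note that $u=\cos\theta+O(\epsilon)$. By statement 2, $X\le-1$ at $\theta=\pi$. By statements 3 and 1, $X\in J$ at the return. This proves (H1).

For $|\theta|\le\theta_0$ we have $|X|\le2\epsilon$, by statement 1. So \eqref{polar} gives
\[
u=(1+\epsilon\ell p+\epsilon\sigma_1\theta)\cos\theta+O(\epsilon^2)\qquad\text{for }|\theta|\le\theta_0 .
\]

If $p\le-\frac14$, then $u<1$ during the whole turn. By statements 1, 3 and 4, $X$ equals $-1$ on $(\theta_1,2\pi-\theta_1)$ and $0$ elsewhere, up to an error whose integral tends to zero with $\epsilon$. Then \eqref{polar} and the choice of $\sigma_1$ give $p'=p+1+o(1)$.

If $p=\frac14$, then $u>1+\epsilon\ell/8$ on an interval around $\theta=0$ whose length does not depend on $\delta$. By statement 5, $X$ now stays near $0$ until $\theta$ is near $\theta_2$. In the same sense as before, $X$ equals $-1$ on $(\theta_2,2\pi-\theta_1)$ and $0$ elsewhere. This changes the increment of $\rho$ by $\epsilon\int_{\theta_1}^{\theta_2}k=-4\epsilon\ell$, so $p'=p-3+o(1)$.

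Thus, up to $o(1)$, the endpoints of $I_0$ are sent to $\frac34$ and $-\frac{11}4$, which lie on opposite sides of $I_0\cup I_1$. The endpoints of $I_1$ are sent to $-\frac12$ and $\frac12$, which lie on opposite sides of $I_0$. This is (H2), with $s_0=-1$ and $s_1=1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:kick}]
The surface $\Sigma$ is a section $\{t=\text{const}\}$. It suffices to obtain (H1) and (H2) for $e=0$, with $q'$ in the interior of $J$. These conditions then persist under uniformly small changes of the period map, and in particular under small inputs.

We place the nonlinearities at the extreme values of the forcing. Consider a channel $(b,c,Z)$ with $Z=|Z|e^{-\ii t_0}\ne0$, and let $\bar R:=R|Z|$. For a smooth, compactly supported function $\psi$, set
\[
\varphi(x):=\sqrt{\bar R}\;\psi(x-\bar R).
\]
For $y$ in a bounded set, this term acts only when $t-t_0=O(\bar R^{-1/2})$, modulo $2\pi$. In the time $\tau:=\sqrt{\bar R}\,(t-t_0)$, the equation converges on bounded intervals, as $R\to\infty$, to
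\begin{equation}\label{kick}
\frac{dy}{d\tau}=b\,\psi\big(c^\top y-\tau^2/2\big).
\end{equation}
Solutions of \eqref{kick} grow at most linearly, so they are constant for large $|\tau|$. We call the map $y(-\infty)\mapsto y(+\infty)$ a \emph{kick}. Applying the same construction to $(-b,-c,-Z)$ gives a second kick, at the minimum $t_0+\pi$ of the forcing. By continuous dependence, if the kicks occur at distinct times, the period map converges locally uniformly, as $R\to\infty$, to the composition of the kicks and the linear flows between them.

\case{Case 1} Assume (i), and use one kick. Since $c^\top b=0$, the kick adds
\[
S(y_1):=\int_\R\psi(y_1-\tau^2/2)\,d\tau
\]
to $y_2$. The value $S(u)$ depends only on $\psi$ restricted to $(-\infty,u]$. Adding to $\psi$, successively, suitable bumps supported in $(k-1,k)$, we obtain $S(k)=2(-1)^k$ for $k=1,\dots,4$.

The limit of the period map is linearly conjugate to the kick followed by $e^{2\pi B_0}$. In the coordinates $p=y_1$ and $q=y_1-2\pi y_2$, this map is
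\[
p'=2p-q+2\pi S(p),\qquad q'=p .
\]
It satisfies (H1) and (H2) with $I_0=[1,2]$, $I_1=[3,4]$ and $J=[0,5]$.

\case{Case 2} Assume (ii). We proceed in three steps.

\emph{Step 1: the available kicks.} For $b=c=n$ with $|n|=1$, a kick changes only $u:=n^\top y$. We claim that the induced map of $u$ can approximate, uniformly on a compact interval, any continuous non-decreasing map $S$ such that $S(u)<u$.

We may assume that $S$ is strictly increasing and is defined on a slightly larger interval. Take a partition $r_0<r_1<\cdots$ of that interval so fine that $d_k:=S(r_k)<r_{k-1}$ for all $k\ge1$. Let $\chi$ be a smooth bump supported in $[0,1]$, with $0\le\chi\le1$ and maximum $1$. For small $\varsigma>0$, set
\[
h_k:=\sqrt{2(r_k-d_k)},\qquad \psi(x):=-\sum_{k\ge1}h_k\,\chi\Big(\frac{x-d_k}{\varsigma}\Big).
\]
By \eqref{kick}, the variable $x:=u-\tau^2/2$ obeys $dx/d\tau=-\tau+\psi(x)$.

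Let $u(-\infty)\in(r_{k-1},r_k)$. Up to $O(\varsigma)$, the solution reaches $d_j$, for $j\le k$, with speed $-\tau=\sqrt{2(u(-\infty)-d_j)}$. For $j<k$ this speed exceeds $h_j$. So the $j$th bump is crossed in time $O(\varsigma)$, and $u$ changes by $O(\varsigma)$. For $j=k$ the speed is less than $h_k$. So $x$ cannot pass the crest of the $k$th bump, and it cannot return below $d_k$ while $\tau<0$. Hence $u(0)=x(0)=d_k+O(\varsigma)$.

For $\tau>0$ we have $dx/d\tau\le-\tau$. So the time spent in each bump is at most $\sqrt{2\varsigma}$, and $u(+\infty)\to d_k$ as $\varsigma\to0$. The map $u(-\infty)\mapsto u(+\infty)$ is monotone, since the equation is scalar. The claim follows. By symmetry, the kick at the minimum can approximate any continuous non-decreasing $S$ such that $S(u)>u$.

\emph{Step 2: separation of the phases.} We want both amplitudes to be non-zero, with a non-real ratio. Suppose that this fails, so that, say, $Z_1\neq0$ and $Z_2/Z_1\in\R$. Let $\gamma:=n_1^\top n_2$, so that $0<|\gamma|<1$.

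Add a linear term $\varepsilon x$ to one of the functions $\varphi_k$, for which $Z_k\ne0$, and let $l$ be the other index. Subtract from $y$ the sinusoidal solution, parallel to $n_k$, of the resulting linear equation. This replaces $B_0$ by $\varepsilon n_kn_k^\top$, and the amplitudes by
\[
\tilde Z_k=\frac{Z_k}{1+\ii\varepsilon},\qquad \tilde Z_l=Z_l-\ii\varepsilon\gamma\tilde Z_k .
\]
The imaginary part of $\tilde Z_l/\tilde Z_k$ is $\varepsilon(Z_l/Z_k-\gamma)$. It is non-zero for $k=1$, unless $Z_2/Z_1=\gamma$. In that case it is non-zero for $k=2$.

So, at the price of an arbitrarily small linear part, the extrema of the two forcing terms occur at four distinct times and alternate between the channels. We choose $\Sigma$ so that the channels act in the order $2,1,2,1$.

\emph{Step 3: the horseshoe.} Take orthonormal coordinates $y=(p,q)$ in which $n_1=(0,1)$ and $n_2=(\alpha,\beta)$, so that $\alpha\beta\ne0$. Consider the four maps
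\[
K_j(y):=y+\big(S_j(n^\top y)-n^\top y\big)\,n,\qquad n=n_2,\,n_1,\,n_2,\,n_1\quad\text{for }j=1,2,3,4,
\]
with the non-decreasing functions
\[
S_1(u):=u+\sin u,\qquad S_2(u)=S_3(u):=\Lambda u,\qquad S_4(u):=0 .
\]
For bounded $p$ and large $\Lambda$, the composition $K_4K_3K_2K_1$ sends $(p,0)$ to
\[
p'=\Lambda^2\alpha\beta^2\sin(\alpha p)+O(\Lambda),\qquad q'=0 .
\]
Fix a large $\Lambda$. Then (H1) and (H2) hold with $I_0=\{|\alpha p|\le1\}$, $I_1=\{|\alpha p-\pi|\le1\}$, and $J$ a small interval around $0$.

To meet the restrictions of Step 1, conjugate each $K_j$ by the sum of the translations that precede it, and follow it by a translation by $-C_0n$ if it occurs at a maximum, or by $+C_0n$ if it occurs at a minimum. The displacement produced by each $K_j$ is bounded on the relevant compact set, and is not altered by the conjugation. So, for large $C_0$, the modified maps satisfy $S(u)<u$ at the maxima and $S(u)>u$ at the minima. Each channel has one maximum and one minimum. Hence the four translations add up to zero, and the composition is unchanged.

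Finally, choose $\varepsilon$ small, then kicks that approximate the four modified maps, and then $R$ large. The period map of \eqref{modelB} is then as close as we wish to $K_4K_3K_2K_1$ on $(I_0\cup I_1)\times J$, and the statement follows.
\end{proof}

\end{document}
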